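\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Cut--Evaluation Trade-off for Deterministically Cutting a Cake into Connected Proportionally Fair Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic Robertson-Webb protocols that give each of $n$ players a single interval worth at least $1/n$. We show that such a protocol, if limited to $E$ evaluation queries, needs $\Omega\big(n\log n/\log(2+E/(n\log n))\big)$ cuts. This is tight when $E=O(n\log n)$, and we give a protocol showing that it is tight when $n\log^3 n\le E\le n^2$. In particular, $O(n)$ cuts are achievable with $n^{1+\epsilon}$ evaluations for every fixed $\epsilon>0$, but not with $n^{1+o(1)}$ evaluations.
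\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem Description}
A cake, represented by the interval $[0,1]$, is to be divided among $n\ge 2$ players. Player $p$ values it according to a private nonatomic probability measure $\mu_p$. A protocol is \textit{fair} if it always gives every player $p$ a piece of $\mu_p$-value at least $1/n$. Throughout this paper each piece must be a single interval.

A protocol learns about the measures in two ways. A \textit{cut} asks a player to make a new mark on the cake at a prescribed value. An \textit{evaluation} asks a player for the value of the cake up to an existing mark. The classical literature counts only cuts, whereas the general $\Omega(n\log n)$ lower bounds count both kinds of query together. We ask how many cuts can be saved by a given number of evaluations.

Let $C(n,E)$ be the least worst-case number of cuts of a fair deterministic protocol that assigns single intervals and never makes more than $E$ evaluations. Section~\ref{sec:model} gives the exact model. All logarithms are to base $2$.

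\subsection{Previous Results}
We start with protocols. The Banach-Knaster protocol, reported by Steinhaus \cite{steinhaus}, makes $O(n^2)$ cuts. Even and Paz \cite{even-paz} reduced this to $O(n\log n)$, with a deterministic protocol that can be run without any evaluations. They also gave a randomized protocol that makes $O(n)$ cuts and $O(n\log n)$ evaluations in expectation. They conjectured that no deterministic protocol makes $O(n)$ cuts, and Robertson and Webb \cite{robertson-webb} predicted that $n\log n$ could not be substantially improved. Arndt, Im, Moseley and Pruhs \cite{aimp} recently refuted both predictions. Their deterministic Late-Early protocol makes $O(n)$ cuts and $O(n^2)$ evaluations. All of these protocols assign single intervals.

As for lower bounds, Woeginger and Sgall \cite{woeginger-sgall} proved that a deterministic protocol assigning single intervals makes $\Omega(n\log n)$ queries in total. Edmonds and Pruhs \cite{edmonds-pruhs} proved the same for disconnected pieces. Arndt, Pruhs and Tran \cite{apt}, whose paper is our starting point, proved it for randomized protocols assigning single intervals. If both randomization and disconnected pieces are allowed, Shah \cite{shah} showed that $O(n)$ expected queries suffice.

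These bounds on the total give no information about cuts once $E$ exceeds a constant multiple of $n\log n$. Arndt et al.\ \cite{aimp} observed that $\Omega(n\log n)$ cuts are needed by deterministic protocols that make all cuts of the same value consecutively. To our knowledge, nothing ruled out a deterministic protocol with $O(n)$ cuts and $O(n\log n)$ evaluations, which would be optimal in both cuts and total queries.

\subsection{Our Results and Organization of the Paper}
Our main result shows that, for single intervals, there is no such protocol.

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $E\ge0$,
\[
C(n,E)\ \ge\ \frac{n\log n}{704\,\log\left(2+\frac{E}{n\log n}\right)} .
\]
\end{theorem}

We complement it with a family of protocols.

\begin{theorem}\label{thm:upper}
For every $K$ with $4\le K\le n$, there is a fair deterministic protocol that assigns single intervals and makes $O(n\log n/\log K)$ cuts and $O(Kn\log^2 n/\log K)$ evaluations. The implied constants are absolute.
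\end{theorem}

\begin{corollary}\label{cor:tradeoff}
Let $E=E(n)$.
\begin{enumerate}[(a)]
\item If $E=O(n\log n)$, then $C(n,E)=\Theta(n\log n)$.
\item If $n\log^3 n\le E\le n^2$, then $C(n,E)=\Theta\big(n\log n/\log(E/n)\big)$.
\item $C(n,E)=O(n)$ if and only if there is an $\epsilon>0$ with $E\ge n^{1+\epsilon}$ for all large $n$.
\end{enumerate}
\end{corollary}

So for single intervals, the conjecture of Even and Paz holds for protocols with $n^{1+o(1)}$ queries, and the prediction of Robertson and Webb holds for protocols with the optimal $O(n\log n)$ queries. Part (c) also lowers the number of evaluations sufficient for $O(n)$ cuts from $O(n^2)$ to $n^{1+\epsilon}$. Part (a) separates deterministic from randomized protocols. By \cite{apt}, randomization does not reduce the order of the total number of queries. Within that total, however, it reduces the number of cuts from $\Theta(n\log n)$ to an expected $\Theta(n)$.

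Two cases remain open. For $E$ between $n\log n$ and $n\log^3 n$, the bounds can differ by a factor of $O(\log\log n)$. We also prove no lower bound for disconnected pieces.

The idea of the lower bound is as follows. The adversary makes every cut appear to lie to the left of the corresponding cut of each player who evaluates it. A protocol can confirm this appearance only by consulting a constant fraction of the players. If it does so often, it spends many evaluations. If it does not, the adversary later moves some unconsulted players to the left of the recent cuts, and those cuts become nearly useless.

Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:tradeoff}.

\section{The Restricted Cake Cutting Model}\label{sec:model}
We use the same model as \cite{apt,woeginger-sgall}.

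\subsection{The Robertson-Webb Model \cite{robertson-webb}}
A protocol may ask two kinds of query, and players answer truthfully.
\begin{itemize}
\item Cut$(p,\alpha)$, for $\alpha\in[0,1]$, returns the least $x$ with $\mu_p([0,x])=\alpha$.
\item Eval$(p,x)$, for a point $x$ returned by an earlier cut of any player, returns $\mu_p([0,x])$.
\end{itemize}
The protocol assigns disjoint intervals to the players. Each endpoint must be $0$, $1$, or a point returned by a cut.

\subsection{The Woeginger-Sgall Restricted Model \cite{woeginger-sgall}}
In the restricted model, every player is assigned exactly one interval. The $n$ intervals of a fair assignment have positive length, so they have at least $n-1$ distinct endpoints in $(0,1)$. Hence $C(n,E)\ge n-1$ for every $E$.

\subsection{Discussion of Models}
Our protocols obey all of the restrictions above. Our adversary needs only determinism and the single interval restriction. It also works if evaluations and assigned endpoints may be at arbitrary points, and its measures have strictly positive, piecewise constant densities. Some authors let a query start at a point other than $0$. Such a query can be simulated by one extra evaluation followed by a query starting at $0$, which changes the adversary's bound only by a constant factor.

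\section{The Lower Bound Construction}\label{sec:lower}

\subsection{The Woeginger-Sgall Instances \cite{woeginger-sgall}}
We use a version of the instances of \cite{woeginger-sgall}, which also underlie \cite{apt}, in which the adversary is free to choose the locations of the valuable intervals.

For $i=0,1,\dots,n$, call the open interval $X_i=\left(\frac{i}{n+1},\frac{i+1}{n+1}\right)$ \textit{cluster $i$}. In each cluster, each player has a closed interval of positive length, called the player's \textit{spot} in that cluster. All spots are pairwise disjoint. Let $\delta=1/(2n^2)$. The measure $\mu_p$ spreads mass $\delta$ uniformly over $[0,1]$, and spreads a further mass $(1-\delta)/(n+1)$ uniformly over each spot of $p$.

Every cluster has value exactly $1/(n+1)$ to every player. So a query whose numerical argument is a multiple of $1/(n+1)$ simply returns that argument. If the argument lies in $X_i$, we say that the query is \textit{in cluster $i$}. The answer to such a query depends only on the queried player's spot in $X_i$. If $x\in X_i$ is outside that spot, the answer to Eval$(p,x)$ depends only on which side of $x$ the spot lies.

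Let $\pi$ be a bijection from the players to $\{1,\dots,n\}$. An instance \textit{encodes} $\pi$ if, for every $i\in\{1,\dots,n\}$, the spots in $X_i$ appear from left to right as follows:
\begin{itemize}
\item first the spots of the players with $\pi(p)<i$, in any order;
\item then the spot of the player with $\pi(p)=i$;
\item then the spots of the players with $\pi(p)>i$, in any order.
\end{itemize}
The next lemma is due to Woeginger and Sgall. We include a proof for our version of the instances.

\begin{lemma}[\cite{woeginger-sgall}]\label{lemma:unique}
If an instance encodes $\pi$, then in every fair assignment of single intervals, player $p$ receives the $\pi(p)$'th interval from the left.
\end{lemma}

\begin{proof}
Let $p_i$ receive the $i$'th interval. Since $\delta+(1-\delta)/(n+1)<1/n$, this interval meets spots of $p_i$ in two different clusters, say $u_i<v_i$. The order of the intervals gives
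\[
0\le u_1<v_1\le u_2<v_2\le\dots\le u_n<v_n\le n,
\]
so $u_i=i-1$ and $v_i=i$. Thus for $i<n$, the spot of $p_i$ in $X_i$ is to the left of the spot of $p_{i+1}$ in $X_i$. Since the instance encodes $\pi$, it follows that $\pi(p_i)\ge i$ implies $\pi(p_{i+1})\ge i+1$. By induction $\pi(p_i)\ge i$ for every $i$. Both sides have the same sum over $i$, so equality holds throughout.
\end{proof}

\subsection{Adversary Argument}
We will deduce Theorem~\ref{thm:lower} from the following bound, in which an evaluation is charged only $2/K$ times as much as a cut.

\begin{theorem}\label{thm:adversary}
Let $16\le K\le n$. For every fair deterministic protocol that assigns single intervals, there is an instance on which its number of cuts $C$ and its number of evaluations $E$ satisfy
\[
C+\frac{2E}{K}\ \ge\ \frac{n\log(n/K)}{11\log K}.
\]
This holds even if evaluations and assigned endpoints may be at arbitrary points.
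\end{theorem}

The adversary fixes spots gradually, always in agreement with its earlier answers. The spots in $X_0$ are fixed arbitrarily at the start. Once the spot of $p$ in $X_i$ is fixed, all queries to $p$ in cluster $i$ are answered according to that spot.

An open interval $W\subseteq X_i$ is \textit{available} to $p$ if the spot of $p$ in $X_i$ is not yet fixed, and every choice of that spot inside $W$ agrees with all answers given so far to queries to $p$ in cluster $i$. Each answer depends on just one spot, so agreement can be checked separately for each player and cluster.

\paragraph{Blocks.}
The adversary maintains a partition of $\{1,\dots,n\}$ into sets of consecutive integers, called \textit{blocks}. It also maintains a partition of the players that gives each block $B$ a set $P_B$ of $|B|$ players. The final permutation $\pi$ will map $P_B$ onto $B$.

A block $B$ is \textit{fresh} if for each $i\in B$ there is a nonempty open interval $W_i\subseteq X_i$, called its \textit{window}, with the following properties.
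\begin{enumerate}[(F1)]
\item $W_i$ is available to every player of $P_B$.
\item Every player of an earlier block has a fixed spot in $X_i$ to the left of $W_i$. Every player of a later block has a fixed spot in $X_i$ to the right of $W_i$.
\end{enumerate}
Initially there is one block, and it is fresh with $W_i=X_i$. Subdividing another block does not affect these properties for $B$.

A fresh block $B$ can be \textit{completed} with any bijection $\pi:P_B\to B$. To do so, for each $i\in B$, fix disjoint spots for the players of $P_B$ inside $W_i$, in increasing order of $\pi$. By (F1), this agrees with all answers. By (F2), once every block is completed, the instance encodes the union of the chosen bijections.

Every block will be fresh when it is created. If it has fewer than $K$ elements, the adversary immediately completes it with an arbitrary bijection. Otherwise the adversary begins a \textit{phase} for it. The phases of different blocks run concurrently, and involve disjoint sets of clusters.

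\paragraph{Running a phase.}
Let $B$ be a fresh block of size $m\ge K$. Let $t=2^J$ be the largest power of two that is at most $m/K$. Then
\begin{equation}\label{eq:t}
16t\le Kt\le m<2Kt.
\end{equation}
For $i\in B$, let $W_i^-$ and $W_i^+$ be the open left and right halves of $W_i$. The adversary keeps a nonempty open interval $\Lambda_i$, initially equal to $W_i^+$.

A query to a player $p$ in a cluster $i\in B$ \textit{belongs to the phase} if the spot of $p$ in $X_i$ is not yet fixed. By (F2), this requires $p\in P_B$. These queries are answered as follows.
\begin{itemize}
\item For a cut, fix the spot of $p$ inside the open left half of $\Lambda_i$, and answer accordingly. Then replace $\Lambda_i$ by its open right half.
\item For Eval$(p,x)$, if $x\in\Lambda_i$, first replace $\Lambda_i$ by its part strictly to the right of $x$. Now every spot inside $\Lambda_i$ would give the same answer. Return that answer.
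\end{itemize}
Call a player of $P_B$ a \textit{cutter} if it has made a cut belonging to the phase. Call it \textit{untouched} if no query to it has belonged to the phase. The two rules preserve the following properties for each $i\in B$.
\begin{enumerate}[(P1)]
\item $\Lambda_i\subseteq W_i^+$, and $\Lambda_i$ is available to every player of $P_B$ whose spot in $X_i$ is not fixed.
\item Every spot fixed in $X_i$ during the phase lies in $W_i^+$, to the left of $\Lambda_i$.
\item The whole window $W_i$ is available to every untouched player.
\end{enumerate}
The phase ends as soon as $t$ cuts or $\lceil m/2\rceil$ evaluations belong to it.

\paragraph{Closing a phase.}
When the phase ends, the adversary subdivides $B$ by the next lemma. The lemma separates only $O(t)$ players from the rest, although as many as half of the players may have been queried. We measure the protocol's progress by the potential
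\[
\Phi=\sum_{\text{blocks }B}|B|\log|B|,
\]
where the sum includes completed blocks.

\begin{lemma}\label{lemma:close}
At any moment of a phase, including its end, the adversary can fix some spots and subdivide $B$ and $P_B$ so that:
\begin{enumerate}[(a)]
\item all of the new blocks are fresh, and one of them has at least two elements;
\item $\Phi$ decreases by at most $11\,t\log K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift the indices so that $B=\{1,\dots,m\}$. In this proof, ``cut'' means a cut belonging to the phase. There are at most $t$ of them.

\medskip\noindent\textit{The new blocks.}
We first find a position after which the cuts are sparse, by the maximization familiar from the rising sun lemma. For $0\le x\le m$, let $c(x)$ be the number of cuts in clusters $1,\dots,x$. Choose $s\in\{0,\dots,m\}$ to maximize $c(s)-s/4$. Comparing with $0$ gives $s\le 4t$. Comparing with $s+x$ gives
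\begin{equation}\label{eq:sparse}
c(s+x)-c(s)\le x/4\qquad\text{for }0\le x\le m-s.
\end{equation}
The new blocks, from left to right, are
\[
Z=\{1,\dots,s\},\qquad D_j=\{s+2^j,\dots,s+2^{j+1}-1\}\quad(0\le j\le J),\qquad R=\{s+2t,\dots,m\}.
\]
We omit $Z$ if $s=0$. Note that $|D_j|=2^j$. The blocks other than $R$ have total size $z=s+2t-1<6t$. By \eqref{eq:t}, $|R|=m-z>10t$, so $R$ has at least two elements.

\medskip\noindent\textit{Their players.}
By \eqref{eq:sparse}, the number of cuts in the clusters of $D_j$ is at most $(2^{j+1}-1)/4<2^{j-1}$. In particular, there are none in $D_0$.

Suppose a cutter has a cut in one of $D_1,\dots,D_J$, and let $D_j$ be the first such block. Assign this cutter to $D_{j-1}$. Fewer than $2^{j-1}=|D_{j-1}|$ cutters are assigned there. Assign all remaining cutters to $D_J$, which has room because $|D_J|=t$. This assignment has the following property:
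\begin{quote}
$(\ast)$\quad If $p$ made a cut in a cluster $i>s$, then the block of $p$ is strictly earlier than the block containing $i$.
\end{quote}
Fill $Z$, and all remaining places in $D_0,\dots,D_J$, with untouched players. There are enough of them, since by \eqref{eq:t} their number is at least
\[
m-t-\lceil m/2\rceil=\lfloor m/2\rfloor-t\ge 7t>z.
\]
Assign all other players of $P_B$ to $R$.

\medskip\noindent\textit{Freshness.}
For each $i\in B$ we choose a new window inside $W_i$. Property (F2) then continues to hold for the players outside $P_B$, so we need only consider the players of $P_B$. All spots fixed below are chosen pairwise disjoint inside $\Lambda_i$, which meets no previously fixed spot.

Suppose $i\in Z$. The new window is $W_i^-$. The players of $Z$ are untouched, so (F1) follows from (P3). Every other player of $P_B$ is in a later block. If its spot in $X_i$ is already fixed, that spot lies in $W_i^+$ by (P2). Otherwise we fix its spot inside $\Lambda_i\subseteq W_i^+$, as (P1) permits. In both cases the spot is to the right of the new window, so (F2) holds.

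Now suppose $i>s$, and let $D$ be the new block containing $i$. The new window is the open middle third of $\Lambda_i$. A player of $P_B$ whose spot in $X_i$ is already fixed is in an earlier block than $D$ by $(\ast)$, and its spot is to the left of $\Lambda_i$ by (P2). By (P1), $\Lambda_i$ is available to all other players of $P_B$. These include all players of $D$, which gives (F1). For those in earlier blocks, fix spots in the left third of $\Lambda_i$. For those in later blocks, fix spots in the right third. This gives (F2), and proves (a).

\medskip\noindent\textit{The potential.}
The decrease in $\Phi$ is $\sum_D|D|\log(m/|D|)$, summed over the new blocks. The term for $R$ is
\[
(m-z)\log\left(1+\frac{z}{m-z}\right)\le z\log e\le 9t.
\]
Using $m/t<2K$, the other terms sum to
\[
z\log\frac mt+s\log\frac ts+\sum_{j=0}^J2^j(J-j)\ \le\ 6t(\log K+1)+t+2t,
\]
where the term $s\log(t/s)$ is omitted if $s=0$. The total is at most $6t\log K+18t$. Since $\log K\ge4$, this is at most $11\,t\log K$.
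\end{proof}

\begin{lemma}\label{lemma:halts}
A fair deterministic protocol that assigns single intervals halts against this adversary. When it halts, every block has fewer than $K$ elements.
\end{lemma}

\begin{proof}
At any moment, we can apply Lemma~\ref{lemma:close} to every running phase and then complete all remaining blocks. This produces an instance that agrees with all answers and all fixed spots so far.

There are finitely many phases, since each one that ends properly subdivides a block. Finitely many queries belong to each phase. After the last such query, all answers are determined by fixed spots. So the entire run agrees with a single instance, and the protocol halts.

Suppose that some block has at least $K$ elements at that time. Then its phase is still running. Apply Lemma~\ref{lemma:close} to every running phase. We obtain a fresh block with at least two elements, which can be completed with two different bijections. This gives two instances that agree with all answers but encode different permutations. The protocol returns the same assignment on both, contradicting Lemma~\ref{lemma:unique}.
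\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adversary}]
Run the protocol against the adversary. By Lemma~\ref{lemma:halts}, at the end all phases have ended and all blocks are completed. So the run is the protocol's run on one fixed instance. Initially $\Phi=n\log n$, and finally $\Phi\le n\log K$. By Lemma~\ref{lemma:close}, the parameters $t$ of the phases satisfy
\[
\sum_{\text{phases}}t\ \ge\ \frac{n\log(n/K)}{11\log K}.
\]
Each phase has $t$ cuts or at least $m/2\ge Kt/2$ evaluations, so it contributes at least $t$ to $C+2E/K$. No query belongs to two phases. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=2+E/(n\log n)$ and $K=(88\rho)^2$. Since $\rho\ge2$, we have $K\ge16$ and $\log K\le16\log\rho$.

If $K>\sqrt n$, then $\log n<32\log\rho$. The claimed bound is then less than $n/22$, and it follows from $C(n,E)\ge n-1$.

Otherwise $\log(n/K)\ge\frac12\log n$. Since $\log K\le\sqrt K$ for $K\ge16$, we also have
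\[
\frac{2E}{K}\le\frac{2\rho\,n\log n}{K}=\frac{n\log n}{44\sqrt K}\le\frac{n\log n}{44\log K}.
\]
Theorem~\ref{thm:adversary} now gives
\[
C(n,E)\ \ge\ \frac{n\log n}{22\log K}-\frac{n\log n}{44\log K}\ =\ \frac{n\log n}{44\log K}\ \ge\ \frac{n\log n}{704\log\rho}.\qedhere
\]
\end{proof}

\section{The Upper Bound Construction}\label{sec:upper}
The Late-Early protocol of Arndt, Im, Moseley and Pruhs \cite{aimp} uses the cuts of two players to split a subproblem in two. Its evaluation count can be quadratic because a split may remove only one player. We add a step that chooses these two players, using $O(t)$ cuts, so that each side of the split has at least $t$ players.

\subsection{The Late-Early Subproblems \cite{aimp}}
This subsection restates the subsistence condition and the recursive steps of \cite{aimp}, in a form that cuts only at multiples of $1/n$ and allows ties. We include the short proofs.

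Write $V_p(x)=n\,\mu_p([0,x])$, which is continuous and nondecreasing. Let $x_{p,j}$ be the answer to Cut$(p,j/n)$, so that $V_p(x_{p,j})=j$. We refer to this query as asking $p$ to \textit{cut at $j$}.

A \textit{subproblem} consists of integers $0\le a<b\le n$, a set $P$ of $m=b-a$ players, and endpoints $l$ and $r$. It comes with a nonempty set $T\subseteq P$ and a point $w$ such that:
\begin{enumerate}[(S1)]
\item $V_p(r)\ge b$ for all $p\in P$;
\item $V_p(l)\le a$ and $V_p(w)\ge a+1$ for all $p\in T$;
\item $V_p(w)\le a+1$ for all $p\in P\setminus T$.
\end{enumerate}
The original problem is a subproblem with $a=0$, $b=n$, $l=0$, $r=w=1$ and $T=P$. If $m=1$, the only player is in $T$, and values $[l,r)$ at least $1/n$.

\begin{lemma}[Peeling, after \cite{aimp}]\label{lemma:peel}
Suppose $m\ge2$. With $|T|$ cuts, we can find a player $p$ and a cut point $y$ such that $p$ values $[l,y)$ at least $1/n$, and the other players form a subproblem with endpoints $y$ and $r$ in which all of them belong to the set $T$.
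\end{lemma}

\begin{proof}
Ask every player of $T$ to cut at $a+1$. Let $y$ be the leftmost answer, given by $p$. Then $V_p(y)-V_p(l)\ge1$, and $y\le w$ by (S2). Every other player $q$ has $V_q(y)\le a+1$. For $q\in T$ this follows from the choice of $y$, and for $q\notin T$ it follows from (S3). So $P\setminus\{p\}$ forms the required subproblem, with integers $a+1$ and $b$, and with $r$ as its point $w$.
\end{proof}

Now fix two distinct players $p,q\in T$, and let $Q=P\setminus\{p,q\}$. For an integer $j$ with $a<j\le b$, let $z_j=\max(x_{p,j},x_{q,j})$. We say that
\begin{itemize}
\item $j$ is \textit{late} if at least $j-a-1$ players $u\in Q$ have $V_u(z_j)\ge j$;
\item $j$ is \textit{early} if at least $b-j$ players $u\in Q$ have $V_u(z_j)\le j$.
\end{itemize}
Since $|Q|=b-a-2$, every $j$ is late or early, and possibly both. To \textit{test} $j$, we ask $p$ and $q$ to cut at $j$, and ask every player of $Q$ to evaluate $z_j$.

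\begin{lemma}[Splitting, after \cite{aimp}]\label{lemma:split}
Suppose $j$ is late and $j+1$ is early. After testing both, we can split the subproblem into a subproblem of $j-a$ players with endpoints $l$ and $z_j$, and a subproblem of $b-j$ players with endpoints $z_j$ and $r$.
\end{lemma}

\begin{proof}
Name the two players so that $z_j=x_{p,j}$. Let
\[
A=\{u\in Q:V_u(z_j)\ge j\},\qquad A'=\{u\in Q:V_u(z_{j+1})>j+1\}.
\]
Since $j$ is late, $|A|\ge j-a-1$. Since $j+1$ is early, $|A'|\le|Q|-(b-j-1)=j-a-1$. So we may choose a set $F$ of exactly $j-a-1$ players with $A\cap A'\subseteq F\subseteq A$.

The left subproblem has integers $a$ and $j$, and players $F\cup\{q\}$. Each of them has $V_u(z_j)\ge j$, which is (S1). It inherits (S2) and (S3) with the same point $w$ and the set $T\cap(F\cup\{q\})$. This set is nonempty because it contains $q$.

The right subproblem has integers $j$ and $b$, and players $(Q\setminus F)\cup\{p\}$. It inherits (S1). Give it the point $z_{j+1}$ and the set $T'=(A'\setminus F)\cup\{p\}$. We have $V_p(z_j)=j$ and $V_p(z_{j+1})\ge j+1$. A player $u\in A'\setminus F$ is not in $A$, so $V_u(z_j)<j$ and $V_u(z_{j+1})>j+1$. This gives (S2). The remaining players are not in $A'$, which gives (S3).
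\end{proof}

\subsection{Balanced Splitting Argument}

\begin{lemma}\label{lemma:balanced}
Let $t\ge1$ be an integer with $|T|\ge2t$. Then we can split the subproblem into two subproblems of sizes $\ell$ and $m-\ell$, in some order, where $t\le\ell\le m/2$. This takes $3t+O(\log(2\ell))$ cuts and $O(m\log m)$ evaluations.
\end{lemma}

\begin{proof}
Take any $2t$ players of $T$, and ask them to cut at $a+t$. Set aside the $t-1$ players with the leftmost answers. Ask the remaining $t+1$ players to cut at $b-t+1$, and set aside the $t-1$ players with the rightmost answers. Ties are broken arbitrarily. Let $p$ and $q$ be the two players who remain.

For this pair, each player $u$ set aside in the first step has $V_u(z_{a+t})\ge a+t$, so $a+t$ is late. Each player $u$ set aside in the second step has $V_u(z_{b-t+1})\le b-t+1$, so $b-t+1$ is early. Also $a+t<b-t+1$, because $m\ge2t$.

We next find $j\in[a+t,b-t]$ such that $j$ is late and $j+1$ is early, by a doubling search as in \cite{aimp}. If $m=2t$, take $j=a+t$. Otherwise test $h=\lfloor(a+b+1)/2\rfloor$. If $h$ is early, test $a+t+1,\ a+t+2,\ a+t+4,\dots$, capping the sequence at $h$, until an early index is found. Then do a binary search between this index and the preceding late index. This finds a suitable $j<h$ with $O(\log(2(j-a)))$ tests. If $h$ is not early, it is late, and we search downward from $b-t+1$ in the same way. This finds a suitable $j\ge h$ with $O(\log(2(b-j)))$ tests.

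In each case there are $O(\log(2\ell))$ tests, where $\ell=\min(j-a,b-j)\ge t$. A test takes two cuts and fewer than $m$ evaluations. Now apply Lemma~\ref{lemma:split}.
\end{proof}

The protocol handles a subproblem of size $m$ as follows, where $t=\lceil m/K\rceil$.
\begin{enumerate}
\item If $m=1$, assign $[l,r)$ to the only player.
\item Otherwise, if $|T|<2t$, \textit{peel}: apply Lemma~\ref{lemma:peel}, assign $[l,y)$ to $p$, and recurse on the other players.
\item Otherwise, \textit{split}: apply Lemma~\ref{lemma:balanced} and recurse on both subproblems.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every player receives one interval of value at least $1/n$, which therefore has positive length. In the order given by the recursion, each interval starts where the previous one ends. So the intervals partition the cake, and the protocol is fair. All evaluations and all interior endpoints are at cut points.

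We bound two sums over the splits. For the first, consider the sum of $m\log m$ over all pending subproblems. It starts at $n\log n$, is never negative, and never increases. A split reduces it by $mH(\ell/m)$, where $H$ is the binary entropy function. Since $1/K\le\ell/m\le1/2$, this reduction is at least $mH(1/K)\ge(m/K)\log K$. There are fewer than $n$ splits, and $t\le m/K+1$. Hence
\begin{equation}\label{eq:sums}
\sum_{\text{splits}}m\ \le\ \frac{Kn\log n}{\log K}\qquad\text{and}\qquad\sum_{\text{splits}}t\ \le\ \frac{n\log n}{\log K}+n.
\end{equation}

For the second, consider the splits with $2^i\le\ell<2^{i+1}$, and choose a side of size $\ell$ in each. These sides are pairwise disjoint sets of players, because each is too small to contain both sides of another such split. So there are at most $n/2^i$ such splits, and
\begin{equation}\label{eq:logs}
\sum_{\text{splits}}\log(2\ell)\ \le\ \sum_{i\ge0}\frac{n(i+2)}{2^i}\ =\ O(n).
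\end{equation}

It remains to account for peeling. Since $K\ge4$, we have $2\lceil m/K\rceil\le m$ for every $m\ge2$. So a subproblem with $T=P$ is never peeled. In particular, neither the original problem nor the result of a peel is peeled, and every peeled subproblem is produced directly by a split. The peels that directly follow a split with parameter $t$ use at most $4t$ cuts in total, and no evaluations.

By Lemma~\ref{lemma:balanced}, \eqref{eq:sums} and \eqref{eq:logs}, the number of cuts is at most
\[
\sum_{\text{splits}}\big(7t+O(\log(2\ell))\big)=O\left(\frac{n\log n}{\log K}+n\right),
\]
which is $O(n\log n/\log K)$ because $K\le n$. By \eqref{eq:sums}, the number of evaluations is $\sum_{\text{splits}}O(m\log n)=O(Kn\log^2n/\log K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
We may assume that $n$ is large.

For (a), the lower bound is Theorem~\ref{thm:lower}. The upper bound is the protocol of Even and Paz \cite{even-paz}. In a subproblem with $T=P$, it asks all $m$ players to cut at $a+\lfloor m/2\rfloor$ and divides them at the $\lfloor m/2\rfloor$'th answer from the left. This takes $O(n\log n)$ cuts in total and no evaluations.

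For (b), let $u=E/n$, so that $\log^3n\le u\le n$. Since $2+u/\log n\le u$, Theorem~\ref{thm:lower} gives $C(n,E)=\Omega(n\log n/\log u)$. For the upper bound, apply Theorem~\ref{thm:upper} with $K=u/(\gamma\log^2n)$, where the constant $\gamma\ge1$ is large enough that the protocol makes at most $E$ evaluations. Then $u^{1/3}/\gamma\le K\le n$, so $K\ge4$ and $\log K=\Omega(\log u)$. The protocol therefore makes $O(n\log n/\log u)$ cuts.

For (c), suppose $E\ge n^{1+\epsilon}$, where we may take $\epsilon\le1$. By (b), $C(n,E)\le C(n,n^{1+\epsilon})=O(n/\epsilon)$. Conversely, suppose $C(n,E)\le kn$ for a constant $k$. Theorem~\ref{thm:lower} gives $2+E/(n\log n)\ge n^{1/(704k)}$, so $E\ge n^{1+1/(704k)}$ for all large $n$.
\end{proof}

\end{document}
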